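# Extended Set Difference in Banach Spaces: Exact Conditions for Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended set difference of two convex sets $A$ and $B$ consists of the convex sets $X$ that minimize the Hausdorff distance between $A$ and $B+X$. Beresteanu and Moosavi Ramezanzadeh proved that it exists for compact convex sets in $\mathbb R^d$. We determine the Banach spaces to which their theorem extends. Solutions exist for all closed bounded convex sets exactly when the space is reflexive, and for all compact convex sets exactly when every compact set has a Chebyshev center. We also characterize the spaces in which solutions can be chosen compact, uniformly over compact data. In $L_p(\mu)$, compact data always have a compact solution if and only if $p>1$ or $\mu$ is purely atomic. Finally, every infinite-dimensional space has arbitrarily small renormings under which some pair of compact convex sets in a three-dimensional subspace has no compact solution.

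## 1 Introduction

For convex sets $A$ and $B$, the equation $A=B+X$ usually has no solution. Hukuhara (1967) took its solution, when there is one, as the difference of the two sets, and Stefanini (2010) also allowed solutions of $B=A+(-X)$. Neither equation can be solved for a square and a disc. Differences that always exist can be obtained by enlarging the family of convex sets to a vector space (Rådström, 1952), by least squares approximation of support functions (Diamond and Körner, 1997), or by collecting the minimal sets $X$ with $A\subset B+X$ (Nurminski and Uryasev, 2018).

Beresteanu and Moosavi Ramezanzadeh (2024) defined the extended set difference $A\ominus_e B$ as the collection of minimizers of $d_H(A,B+X)$. Their main theorem says that a compact convex minimizer exists whenever $A$ and $B$ are compact convex subsets of Euclidean $\mathbb R^d$. The proof rests on the Blaschke selection theorem, which fails in every infinite-dimensional space. We know of no earlier result on their problem in infinite dimensions.

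This paper replaces the Euclidean hypothesis by necessary and sufficient conditions (Theorem 2). When $A=\{0\}$, the problem is to find Chebyshev centers of $-B$. Our key step (Theorem 1) shows that this special case controls all compact data, and that it determines where solutions can be found. For example, in a Hilbert space one solution is the compact set
$$\{x\in A-B:\ \operatorname{dist}(x+b,A)\le\delta\ \text{ for all } b\in B\},$$
where $\delta$ is the optimal distance. The Euclidean theorem also holds without change in uniformly convex spaces, in $\ell_1$, and in spaces of continuous functions on compact sets. It fails in $L_1[0,1]$ (Theorem 3), although bounded minimizers exist there. It holds under every equivalent norm only in finite dimensions (Theorem 4).

Chebyshev centers have a large literature; see Klee (1960), Amir, Mach and Saatkamp (1982), and Veselý (2002). The arguments by which we find centers in particular spaces are standard in that theory. The device of building a greatest solution by intersecting neighborhoods appears, for the Fermat–Steiner problem in the Hausdorff metric, in Ivanov, Tropin and Tuzhilin (2016) and Galstyan (2026).

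### 1.1 Notations

Throughout, $E$ is a real Banach space with closed unit ball $U$ and dual $E^*$. The nonempty closed bounded convex subsets of $E$ form the family $\mathcal C(E)$, and the compact ones form $\mathcal K(E)$. We write $A\pm B=\{a\pm b:a\in A,\ b\in B\}$ and $h_A(u)=\sup_{a\in A}u(a)$. The Euclidean norm is $|\cdot|$. The symbols $\oplus_1$ and $\oplus_\infty$ denote direct sums with the sum norm and the maximum norm.

The Chebyshev radius of a nonempty bounded set $S$ is
$$\operatorname{rad}(S)=\inf_{x\in E}\sup_{s\in S}\|x-s\|.$$
A point of $E$ attaining the infimum is a *center* of $S$. The radius is $1$-Lipschitz for the Hausdorff distance $d_H$.

We use two classical facts freely. The closed convex hull of a compact set is compact. The nonempty closed subsets of a compact metric space form a compact space under $d_H$.

### 1.2 The structure of the paper

Section 2 proves the existence criteria. Section 3 verifies them in classical spaces and discusses convergence. Section 4 constructs pairs without compact solutions, and Section 5 concludes.

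## 2 Extended Set Difference

### 2.1 Localization

**Definition 1 (Extended Set Difference).** For $A,B,X\in\mathcal C(E)$, the *error* of $X$ is $\rho(X)=d_H(A,B+X)$. Put
$$\delta=\inf_{X\in\mathcal C(E)}\rho(X),\qquad A\ominus_eB=\{X\in\mathcal C(E):\rho(X)=\delta\}.$$
The members of $A\ominus_eB$ are called *solutions*.

In $\mathbb R^d$ this is the definition of Beresteanu and Moosavi Ramezanzadeh. By the support function formula for $d_H$ (Hörmander, 1955),
$$\rho(X)\le t\iff |h_A(u)-h_B(u)-h_X(u)|\le t\|u\|\quad\text{for all }u\in E^*.\tag{1}$$
For $t\ge0$ and $a\in A$, define the closed bounded convex sets, possibly empty,
$$G_t=\{x:\operatorname{dist}(x,A-b)\le t\ \text{ for all }b\in B\},\qquad F_t(a)=\{x\in G_t:\operatorname{dist}(x,a-B)\le t\}.$$

**Lemma 1.** *Let $A,B\in\mathcal C(E)$.*

1. *$F_t(a)\neq\emptyset$ for $t>\delta$, and $F_\delta(a)=\bigcap_{t>\delta}F_t(a)$.*
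2. *If a closed convex set $L$ meets $F_\delta(a)$ for every $a\in A$, then $G_\delta\cap L$ is a solution.*
3. *If a solution exists, then $G_\delta$ is a solution and contains all the others.*
4. *If $A$ is compact, then $\delta=\inf_{X\in\mathcal K(E)}\rho(X)$.*

**Proof.** By the definition of $d_H$, we have $\rho(X)\le t$ exactly when $X\subset G_t$ and $\operatorname{dist}(a,B+X)\le t$ for all $a\in A$. This gives parts 2 and 3.

If $t>\delta$, take $X$ with $\rho(X)<t$. For each $a\in A$ there are $x\in X$ and $b\in B$ with $\|a-b-x\|<t$, so $x\in F_t(a)$. The formula for $F_\delta(a)$ is immediate.

For part 4, let $a_1,\dots,a_k$ be an $\eta$-net of $A$ and pick $x_i\in F_{\delta+\eta}(a_i)$. The polytope $\operatorname{conv}\{x_1,\dots,x_k\}$ has error at most $\delta+2\eta$. ∎

By part 4, for compact data the minimizers over $\mathcal K(E)$ are exactly the compact members of $A\ominus_eB$.

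**Theorem 1 (Localization).** *Let $K\in\mathcal K(E)$, and let $L\subset E$ be closed and convex. The following are equivalent.*

1. *Every nonempty closed subset of $K$ has a center in $L$.*
2. *Every pair $A,B\in\mathcal K(E)$ with $A-B\subset K$ has a solution contained in $L$.*

*When these hold, $G_\delta\cap L$ is such a solution.*

**Proof.** Assume 1, and fix $A$, $B$ and $a\in A$. Take $t_n\downarrow\delta$ with $t_n>\delta$, and $x_n\in F_{t_n}(a)$. The points $x_n$ need not have a convergent subsequence, so we pass to the limit in the sets
$$S_n=K\cap(x_n+t_nU).$$
The sets $a-B$ and $A-b$, for $b\in B$, are compact subsets of $K$. Distances to them are attained, so $S_n$ meets every one of them. Along a subsequence, $S_n$ converges to a nonempty closed set $S\subset K$. By compactness, $S$ still meets $a-B$ and every $A-b$. Moreover,
$$\operatorname{rad}(S)=\lim\operatorname{rad}(S_n)\le\delta .$$
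Let $x\in L$ be a center of $S$. Then $x$ is within distance $\delta$ of $a-B$ and of every $A-b$, which means $x\in F_\delta(a)$. By Lemma 1, $G_\delta\cap L$ is a solution.

Assume 2, and let $S\subset K$ be nonempty and closed. For $A=\{0\}$ and $B=-\overline{\operatorname{conv}}\,S$ we have $A-B\subset K$ and
$$\rho(X)=\sup_{x\in X}\sup_{s\in S}\|x-s\|.\tag{2}$$
Hence $\delta=\operatorname{rad}(S)$, and every point of every solution is a center of $S$. ∎

### 2.2 Existence

**Definition 2.** The space $E$ has the *compact center property* if for every compact $K\subset E$ there is a compact $L\subset E$ that contains a center of each nonempty closed subset of $K$.

**Theorem 2 (Existence).** *Let $E$ be a real Banach space.*

**(a)** *$A\ominus_eB\neq\emptyset$ for all $A,B\in\mathcal C(E)$ if and only if $E$ is reflexive.*

**(b)** *$A\ominus_eB\neq\emptyset$ for all $A,B\in\mathcal K(E)$ if and only if every nonempty compact subset of $E$ has a center.*

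**(c)** *The following are equivalent.*

- (i) *$E$ has the compact center property.*
- (ii) *For every compact $M\subset E$ there is a compact $L\subset E$ such that every pair $A,B\in\mathcal K(E)$ contained in $M$ has a solution contained in $L$.*
- (iii) *Every pair in $\mathcal K(E\oplus_\infty\mathbb R^3)$ has a compact solution, where $\mathbb R^3$ is Euclidean.*

**Proof.**

**(a)** If $E$ is reflexive, the sets $F_t(a)$ with $t>\delta$ are nonempty, nested and weakly compact. So $F_\delta(a)\ne\emptyset$, and Lemma 1 applies with $L=E$.

If $E$ is not reflexive, the theorem of James (1964) gives $u\in E^*$ with $\|u\|=1$ and $u(x)<1$ for all $x\in U$. Let
$$A=\{x\in2U:u(x)\ge0\},\qquad B=3U.$$
For $0<\eta<1$, choose $x\in U$ with $u(x)\ge1-\eta$. Then $x+(1-\eta)U\subset A\subset x+3U$, so $\rho(\{x\})\le2+\eta$. Thus $\delta\le2$.

Suppose $\rho(X)\le2$ and $x\in X$. By (1), $v(x)+\|v\|\le h_A(v)$ for all $v\in E^*$, so $x+U\subset A$. This forces $\|x\|\le1$ and $u(x)\ge1$, a contradiction.

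**(b)** Apply Theorem 1 with $L=E$ to every $K\in\mathcal K(E)$.

**(c)** To get (ii) from (i), take $K=\overline{\operatorname{conv}}(M-M)$. Apply Theorem 1 with $L$ the closed convex hull of the compact set given by Definition 2. To get (i) from (ii), take $M=\{0\}\cup(-\overline{\operatorname{conv}}\,K)$ and use (2).

In $E\oplus_\infty\mathbb R^3$, centers of the two projections of a set together form a center of that set. Finite-dimensional spaces have the compact center property, because their closed bounded sets are compact. Hence (i) passes from $E$ to $E\oplus_\infty\mathbb R^3$, and (iii) follows from (ii) in that space.

It remains to derive (i) from (iii). We encode a whole family of center problems in one pair of sets. Steps 1 and 2 prove the following claim.

*For each nonempty compact $K\subset E$ there is a compact $L\subset E$ such that every nonempty closed $S\subset K$ with $\operatorname{rad}(S)\le1$ lies in $x+U$ for some $x\in L$.*

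**Step 1. The pair.** Let $\mathbb B$ be the unit ball of $\mathbb R^3$, let $e=(0,0,1)$, and let $C$ be a Cantor set in the unit circle of $e^\perp$. The sets $S$ in the claim form a nonempty compact metric space. Every such space is a continuous image of $C$, so we can list these sets as $S_p$, $p\in C$, with $p\mapsto S_p$ continuous. Define the compact sets
$$A_0=\{(s-s',\,p+q):\ p,q\in C,\ s\in S_p,\ s'\in S_q,\ \|s-s'\|\le d_H(S_p,S_q)\},$$
$$B_0=\{(-s',\,q):\ q\in C,\ s'\in S_q\},$$
and put
$$A=\overline{\operatorname{conv}}\,A_0+(\{0\}\times\mathbb B),\qquad B=\overline{\operatorname{conv}}\,B_0+(\{0\}\times[-2e,2e]).$$

For $t>1$, choose $x_p$ with $S_p\subset x_p+tU$, and let $X_0=\{(x_p,p):p\in C\}$. Given $p$, $q$ and $s'\in S_q$, some $s\in S_p$ satisfies $\|s-s'\|\le d_H(S_p,S_q)$. For every such $s$, the points $(x_p-s',p+q)\in B_0+X_0$ and $(s-s',p+q)\in A_0$ differ by an element of $tU\times\{0\}$. Hence
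$$|h_{A_0}-h_{B_0}-h_{X_0}|(u,v)\le t\|u\|\qquad\text{for }(u,v)\in E^*\times\mathbb R^3 .$$
Also $\big||v|-2|v\cdot e|\big|\le|v|$, and the dual norm is $\|u\|+|v|$. By (1), $\rho(\overline{\operatorname{conv}}\,X_0)\le t$. Therefore $\delta\le1$.

**Step 2. Reading off the centers.** Let $X$ be a compact solution, with projections $L\subset E$ and $Z\subset\mathbb R^3$. For $(x,z)\in X$, $q\in C$ and $s\in S_q$, the bound $\rho(X)\le1$ gives
$$(x-s,\ z+q\pm2e)\in\overline{\operatorname{conv}}\,A_0+(U\times2\mathbb B).$$
Comparing $e$-coordinates shows that $z\cdot e=0$ and that the summand from $2\mathbb B$ is $\pm2e$. Thus
$$(x-s,\ z+q)\in\overline{\operatorname{conv}}\,A_0+(U\times\{0\}).\tag{3}$$
In particular $h_Z+h_C\le2h_C$, so $Z\subset\mathbb B$.

Fix $p\in C$. Since $h_A(0,p)=3$ and $h_B(0,p)=1$, (1) gives $h_Z(p)\ge1$. As $Z$ is a compact subset of $\mathbb B$, the set $X$ contains a point $(x,p)$.

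The functional $(0,p)$ attains its maximum over $A_0$ only at $(0,2p)$. The same holds over $\overline{\operatorname{conv}}\,A_0$, because the extreme points of the maximizing face belong to $A_0$ by Milman's theorem. Now (3) with $z=q=p$ gives $x-s\in U$ for all $s\in S_p$. This proves the claim.

**Step 3. Rescaling.** For each integer $k\ge1$, apply the claim to $[0,k]\cdot K$ and call the resulting set $L_k$. Let $S\subset K$ be closed with $\operatorname{rad}(S)>0$, and let $k$ be least with $\operatorname{rad}(S)\ge1/k$. The set $S/\operatorname{rad}(S)$ has radius $1$ and lies in $[0,k]\cdot K$. So $S$ has a center $c(S)$ in the compact set $[0,\operatorname{rad}(K)]\cdot L_k$. For singletons put $c(\{s\})=s$.

For each $k$, the centers $c(S)$ with $\operatorname{rad}(S)\ge1/k$ lie in a finite union of compact sets. All the others lie within $1/k$ of $K$. The chosen centers therefore form a totally bounded set, whose closure is compact. This proves (i). ∎

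**Remark 1.** The condition in (b) holds in dual spaces, by weak* compactness. It therefore holds whenever $E$ is the range of a norm-one projection on its bidual, as $L_1(\mu)$ is. It fails, already for three-point sets, in some hyperplanes of $c_0$ (Veselý, 2002).

## 3 Properties of Compact Solutions

### 3.1 Classical spaces

**Proposition 1 (Compact Solutions).** *The following spaces have the compact center property. Hence, in each of them, every pair of nonempty compact convex sets has a compact solution.*

1. *Dual spaces in which bounded sequences have weak\* convergent subsequences, and in which weak\* convergence $x_n\to x$ together with $\|x_n\|\to\|x\|$ implies norm convergence. These include $\ell_1$ and all uniformly convex spaces.*
2. *Hilbert spaces. Here $G_\delta\cap(A-B)$ is a solution.*
3. *Closed vector sublattices of $\ell_\infty(T)$. These include $c_0$, and $C(T)$ for compact $T$.*

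**Proof.** 1. Centers exist by weak* compactness. Let $L$ be the set of all centers of nonempty closed subsets of a compact set $K$, and let $x_n$ be a center of $S_n\subset K$. Along a subsequence, $S_n\to S$ and $x_n\to x$ weak*. For $s\in S$,
$$\|x-s\|\le\liminf\|x_n-s\|\le\limsup\|x_n-s\|\le\operatorname{rad}(S).$$
So $x$ is a center of $S$. Since $S$ is compact, equality holds throughout for some $s\in S$. For this $s$, the hypothesis gives $x_n-s\to x-s$ in norm. Thus $L$ is compact.

2. The nearest point map onto $K=A-B$ does not increase distances to points of $K$. It therefore sends a center of $S\subset K$ to a center of $S$ in $K$. Apply Theorem 1 with $L=K$. The compact center property is covered by part 1.

3. The pointwise envelopes $\sup S$ and $\inf S$ are $1$-Lipschitz functions of $S$. They belong to $E$ for finite $S$, and hence for compact $S$. The point $c(S)=\frac12(\sup S+\inf S)$ is within $\frac12\operatorname{diam}S\le\operatorname{rad}(S)$ of every point of $S$, so it is a center. The continuous map $c$ sends the compact space of nonempty closed subsets of $K$ to a compact set. ∎

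For $E=\mathbb R^d$, part 2 recovers the theorem of Beresteanu and Moosavi Ramezanzadeh and adds a formula for a solution inside $A-B$.

### 3.2 Convergence

**Proposition 2 (Convergence).** *Let $E$ have the compact center property, and let $A_n\to A$ and $B_n\to B$ in $\mathcal K(E)$. One can choose $X_n\in A_n\ominus_eB_n$ so that $\{X_n\}$ is relatively compact in $\mathcal K(E)$. Every cluster point belongs to $A\ominus_eB$.*

**Proof.** The union of all the $A_n$, all the $B_n$, $A$ and $B$ is compact. By Theorem 2(c), the $X_n$ can be chosen inside one compact set. The error functions of the pairs $(A_n,B_n)$ converge uniformly to the continuous function $\rho$, so cluster points of their minimizers minimize $\rho$. ∎

The convergence proposition of Beresteanu and Moosavi Ramezanzadeh asserts that a whole sequence of solutions can be made to converge. The next example shows that one must pass to a subsequence, even in the Euclidean plane.

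**Example 1.** Let $B=\{0\}\times[-2,2]$ and $c_n=(-1)^n/2$. Let $A_n$ be the triangle with vertices $(-c_n,0)$ and $(c_n,\pm1/n)$, so that $A_n\to[-\frac12,\frac12]\times\{0\}$. The singleton $\{(c_n,0)\}$ has error $2-1/n$. If both points $x\pm(0,2)$ are within $2-1/n$ of $A_n$, comparing heights gives first $x_2=0$ and then $x_1=c_n$. So $\{(c_n,0)\}$ is the only solution, and these solutions do not converge.

## 4 Pairs Without Compact Solutions

By (1), the problem depends only on $f=h_A-h_B$. The functions of this form with $A,B\in\mathcal K(E)$ make up a vector space $\mathcal D(E)$. It is closed under finite maxima and minima, by the classical identity
$$\max\{h_A-h_B,\ h_{A'}-h_{B'}\}=h_{\operatorname{conv}((A+B')\cup(A'+B))}-h_{B+B'} .$$
We may therefore specify a pair by writing down $f$. Both constructions use
$$\xi_n=(\cos\tfrac1n,\sin\tfrac1n)\in\mathbb R^2,\qquad \gamma_n=1-\sup_{j\ne n}\xi_n\cdot\xi_j=1-\cos\tfrac1{n(n+1)} .$$
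Note that $0<\xi_n\cdot\xi_j\le1$, that $0<\gamma_n<1$, and that $\sum\gamma_n<\infty$.

### 4.1 Lebesgue spaces

**Theorem 3 (Lebesgue Spaces).** *Let $\mu$ be a $\sigma$-finite measure and $1\le p\le\infty$. Every pair in $\mathcal K(L_p(\mu))$ has a compact solution if and only if $p>1$ or $\mu$ is purely atomic.*

**Proof.** For $1<p<\infty$ the space is uniformly convex, and for $p=\infty$ it is isometric to some $C(T)$. For $p=1$ and purely atomic $\mu$, it is finite-dimensional or isometric to $\ell_1$. Proposition 1 and Theorem 2 cover these cases.

Now let $p=1$, and suppose $\mu$ is not purely atomic. Its nonatomic part contains three disjoint sets of finite positive measure, and the first of them carries a uniformly distributed random variable. Conditional expectations on these sets give a norm-one projection of $L_1(\mu)$ onto an isometric copy of
$$E_0=L_1[0,1]\oplus_1\ell_1^2 .$$
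For data in $E_0$, this projection does not increase errors. So it suffices to find $f\in\mathcal D(E_0)$ for which some set in $\mathcal C(E_0)$, but no set in $\mathcal K(E_0)$, has error at most $1$.

A functional on $E_0$ is a pair $(g,v)\in L_\infty[0,1]\times\mathbb R^2$, with norm $\max\{\|g\|_\infty,\|v\|_\infty\}$. We write $m=\int g$.

**Step 1. The pair.** Let $r_n$ be the Rademacher functions and $\Omega_n=\{r_n=1\}$. Partition $\Omega_n$ into a finite family $\mathcal I_n$ of sets of equal measure $\varepsilon_n\le\gamma_n/10$. Let $W_n\subset L_1[0,1]$ be the convex hull of $0$ and the functions $\frac32(\varepsilon_n\mathbf 1-\mathbf 1_I)$, $I\in\mathcal I_n$. Its support function is
$$k_n(g)=\tfrac32\max_{I\in\mathcal I_n}\Big(\varepsilon_nm-\int_Ig\Big)^+ .$$
Define $f=\phi+\psi$, where
$$\phi(g,v)=\sup_n\big(v\cdot\xi_n-k_n(g)\big),\qquad \psi(g,v)=\max\big\{-|m|,\ \min\{|m|,\ 4|v|-3|m|\}\big\}.$$

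The functions $m$ and $|v|$ are the support functions of a point and of a disc, so $\psi\in\mathcal D(E_0)$. We have $|\psi|\le|m|$. Moreover, $\psi=-|m|$ when $|v|\le|m|/2$, and $\psi=|m|$ when $|v|\ge|m|$.

Points of $W_n$ have norm at most $3\varepsilon_n$, so $W=\sum_nW_n$ is compact and convex. The set
$$V=\overline{\operatorname{conv}}\ \bigcup_n\Big(\sum_{j\ne n}W_j\Big)\times\{\xi_n\}$$
lies in the product of $W$ and a disc, so it is compact too. Since $\phi=h_V-h_{W\times\{0\}}$, we conclude that $f\in\mathcal D(E_0)$.

**Step 2. A bounded set with error at most 1.** We show that
$$\Big|k_n(g)+\tfrac12\int gr_n\Big|\le\|g\|_\infty-|m|.\tag{4}$$
By homogeneity, assume $\|g\|_\infty=1$.

If $m\ge0$, put $w=1-g\ge0$, $\alpha=\int_{\Omega_n}w$ and $\beta=\int_{[0,1]\setminus\Omega_n}w$. Then $\alpha+\beta=1-m$ and $\int gr_n=\beta-\alpha$. For $I\in\mathcal I_n$,
$$\varepsilon_nm-\int_Ig=\int_Iw-\varepsilon_n(\alpha+\beta)\le\alpha .$$
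Thus $0\le k_n(g)\le\frac32\alpha$. The quantity inside the absolute value in (4) therefore lies between $(\beta-\alpha)/2$ and $\alpha+\beta/2$, and (4) follows.

If $m<0$, put $w=1+g\ge0$. Then $\int w=1-|m|$ and $|\int gr_n|\le\int w$. Also $\varepsilon_nm-\int_Ig=\varepsilon_n\int w-\int_Iw$, so $0\le k_n(g)\le\frac32\varepsilon_n\int w\le\frac12\int w$. Again (4) follows.

Let $X_0=\overline{\operatorname{conv}}\{(r_n/2,\xi_n):n\ge1\}$. By (4), $|\phi-h_{X_0}|\le\|g\|_\infty-|m|$. Hence $|f-h_{X_0}|\le\|g\|_\infty$, and $\rho(X_0)\le1$.

**Step 3. Points that a compact solution must contain.** Suppose $X\in\mathcal K(E_0)$ has $\rho(X)\le1$. Note that $k_n(\pm\mathbf 1)=0$. We apply (1) to three kinds of functionals of norm one.

- At $(\pm\mathbf 1,0)$ we have $f=-1$, so $h_X\le0$. Thus $\int x=0$ for every $(x,z)\in X$.
- At $(\mathbf 1,v)$ with $|v|\le\frac12$ we have $f\le|v|-1$, so $h_X\le|v|$. Thus $|z|\le1$ for every $(x,z)\in X$.
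- At $(\mathbf 1,\xi_n)$ we have $f=2$, so $h_X\ge1$.

By compactness, $X$ contains a point $(x_n,\xi_n)$ for every $n$.

**Step 4. Oscillation.** Fix $I\in\mathcal I_n$, and take the norm-one functional with $g=\mathbf 1-2\cdot\mathbf 1_I$ and $v=\xi_n/4$. Here $m=1-2\varepsilon_n$ and $|v|\le m/2$, so $\psi=-1+2\varepsilon_n$. Also
$$k_n(g)\ge3\varepsilon_n(1-\varepsilon_n)\ge\tfrac52\varepsilon_n,$$
while for $j\ne n$,
$$v\cdot\xi_j-k_j(g)\le\tfrac14(1-\gamma_n)\le\tfrac14-\tfrac52\varepsilon_n .$$
Hence $\phi\le\frac14-\frac52\varepsilon_n$. Evaluating the functional at $(x_n,\xi_n)$ gives
$$\tfrac14-2\int_Ix_n\le h_X(g,v)\le f(g,v)+1\le\tfrac14-\tfrac12\varepsilon_n .$$
So $\int_Ix_n\ge\varepsilon_n/4$. Summing over $I\in\mathcal I_n$ gives $\int_{\Omega_n}x_n\ge1/8$. Since $\int x_n=0$, we obtain
$$\int x_nr_n\ge\tfrac14\quad\text{for every }n.$$
But $(r_n)$ is bounded and weak* null in $L_\infty$, so it tends to zero uniformly on compact subsets of $L_1$. This contradicts the compactness of $X$. ∎

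### 4.2 Perturbations of the norm

**Theorem 4 (Renorming).** *Let $E$ be infinite-dimensional and $\varepsilon>0$. There is an equivalent norm, with unit ball $U'$ satisfying $U\subset U'\subset(1+3\varepsilon)U$, under which some pair of compact convex sets in a three-dimensional subspace has no compact solution.*

*Consequently, a Banach space is finite-dimensional if and only if compact data have a compact solution under every equivalent norm.*

**Proof.**

**Step 1. The norm.** Choose $e\in E$ and $e^*\in E^*$ with $\|e\|=1+\varepsilon$, $e^*(e)=1$ and $\|e^*\|=1/(1+\varepsilon)$. Write $\ker e^*=\Pi\oplus Y$ with $\dim\Pi=2$ and $Y$ closed. Identify $\Pi$ with $\mathbb R^2$ so that $\|z\|\le\varepsilon|z|$ on $\Pi$. Choose a sequence $y_n\in Y$ with $\|y_n\|\le\varepsilon$ and no convergent subsequence.

We write $u\in E^*$ as $(m,v,w)$, where $m=u(e)$, $v=u|_\Pi$ and $w=u|_Y$. Since $\|(1,0,0)\|=\|e^*\|<1$, there is $\sigma\in(0,1]$ with $\|(\pm1,\sigma\xi_n,0)\|<1$ for all $n$.

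Let $U'$ be the closed convex hull of $U$ and all the points $\pm e\pm y_n$ and $\pm(e+\xi_n-y_n)$. Then $U\subset U'\subset(1+3\varepsilon)U$, and the new dual norm is
$$N(u)=\max\Big\{\|u\|,\ \ |m|+\sup_n|w(y_n)|,\ \ \sup_n|m+v\cdot\xi_n-w(y_n)|\Big\}.$$
From now on, errors refer to the new norm.

**Step 2. The pair.** Let $h(v)=\sup_n(v\cdot\xi_n)^+$, and put
$$f(u)=-|m|+\min\big\{2m^++h(v),\ \ 3h(v)/\sigma,\ \ 3m^+\big\}.$$
By the lattice property, $f=h_A-h_B$ for compact convex sets $A,B\subset\mathbb Re\oplus\Pi$. Clearly $-|m|\le f\le m+h(v)$. For $X_0=\overline{\operatorname{conv}}\{0,y_1,y_2,\dots\}$, this gives
$$h_{X_0}-f\le\sup_n|w(y_n)|+|m|\le N,$$
$$f-h_{X_0}\le\max\Big\{m,\ \sup_n\big(m+v\cdot\xi_n-w(y_n)\big)\Big\}\le N .$$
So $\delta\le1$.

**Step 3. No solution is compact.** Let $\rho(X)\le1$, and fix $n$. At both $(1,0,0)$ and $(-1,\sigma\xi_n,0)$ we have $f=-1$ and $N=1$, so $h_X\le0$ there. By sublinearity,
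$$h_X(1,\sigma\xi_n,w)\le2h_X(1,0,0)+h_X(-1,\sigma\xi_n,0)+h_X(0,0,w)\le h_X(0,0,w).$$
At $(1,\sigma\xi_n,w)$ we have $f=1+\sigma$. Because $\gamma_n>0$, we also have $N=1+\sigma-w(y_n)$ there for all sufficiently small $w\in Y^*$. By (1),
$$w(y_n)\le h_X(1,\sigma\xi_n,w)\le h_X(0,0,w).$$
By homogeneity, $w(y_n)\le h_X(0,0,w)$ for every $w\in Y^*$. The separation theorem then puts $y_n$ in the closure of the projection of $X$ onto $Y$. This holds for every $n$, so $X$ is not compact.

The last assertion follows because finite-dimensional spaces have the compact center property under every norm. ∎

## 5 Conclusions and Limitations

The Euclidean existence theorem separates into distinct statements in infinite dimensions. Existence for bounded data is equivalent to reflexivity. Existence for compact data is equivalent to the existence of centers of compact sets. Existence of compact solutions, uniformly over compact data, is equivalent to the compact center property. Theorems 3 and 4 show that the last property follows from neither of the first two.

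Theorem 2(c) removes the uniformity requirement at the cost of adding three dimensions. We do not determine whether the existence of a compact solution for each pair in $E$ itself implies the compact center property, although the two agree for all the Lebesgue spaces of Theorem 3. We also do not address uniqueness or computation in infinite dimensions.

## References

- Amir, D., J. Mach and K. Saatkamp (1982). Existence of Chebyshev centers, best $n$-nets and best compact approximants. *Trans. Amer. Math. Soc.* 271, 513–524.
- Beresteanu, A. and B. Moosavi Ramezanzadeh (2024). Extended set difference: inverse operation of Minkowski summation. arXiv preprint, December 2024.
- Diamond, P. and R. Körner (1997). Extended fuzzy linear models and least squares estimates. *Comput. Math. Appl.* 33, 15–32.
- Galstyan, A. (2026). Minimal parametric networks in hyperspaces and their properties. arXiv:2604.28004.
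- Hörmander, L. (1955). Sur la fonction d'appui des ensembles convexes dans un espace localement convexe. *Ark. Mat.* 3, 181–186.
- Hukuhara, M. (1967). Intégration des applications mesurables dont la valeur est un compact convexe. *Funkcial. Ekvac.* 10, 205–223.
- Ivanov, A., A. Tropin and A. Tuzhilin (2016). Fermat–Steiner problem in the metric space of compact sets endowed with Hausdorff distance. arXiv:1601.03852.
- James, R. C. (1964). Characterizations of reflexivity. *Studia Math.* 23, 205–216.
- Klee, V. (1960). Circumspheres and inner products. *Math. Scand.* 8, 363–370.
- Nurminski, E. and S. Uryasev (2018). Yet another convex sets subtraction with application in nondifferentiable optimization. arXiv:1801.06946.
- Rådström, H. (1952). An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.* 3, 165–169.
- Stefanini, L. (2010). A generalization of Hukuhara difference and division for interval and fuzzy arithmetic. *Fuzzy Sets and Systems* 161, 1564–1584.
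- Veselý, L. (2002). Chebyshev centers in hyperplanes of $c_0$. *Czechoslovak Math. J.* 52, 721–729.
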